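\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\rd}{\mathrm{d}}

\begin{document}

\title{\bf A short proof of the identification of causal mechanisms in cluster-randomized trials with post-treatment confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cluster-randomized trial, an outcome may respond to an individual's own mediator, to the mediators of peers, and to a confounder that is itself changed by treatment. Ohnishi, Daniels, Yang and Li gave two formulas that identify the natural, individual and spillover mediation effects in this setting, up to the cross-world law of the confounder. We prove both formulas together from one conditional-mean identity and the chain rule. The argument shows exactly which form of sequential ignorability is used. The first formula needs the potential outcome to be independent of each potential mediator vector separately. The second holds when the independence is joint, as its original proof tacitly requires, and an example with clusters of size two shows that it is false under separate independence alone. We also obtain the same authors' two truncation bounds for their Bayesian nonparametric prior from one short argument, with a sharper bound for the law of the data.
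\end{abstract}

\section{Introduction}

\subsection{Background and literature review}

Cluster-randomized trials (CRTs) assign treatment to whole groups, such as villages or schools, and mediation analysis asks through which intermediate variables the treatment acts. For independent individuals, the mediation formula answers this question under sequential ignorability \citep{Pearl2001,Imai2010}. Two complications take a CRT outside its scope.

The first is \emph{interference}: one person's mediator can affect another person's outcome. \citet{VanderWeele2013} split the indirect effect into individual and spillover parts and identified both, and \citet{Cheng2024} developed the semiparametric theory. The second is \emph{post-treatment confounding}, under which natural effects are in general not identified \citep{Avin2005}. What is missing is the joint law of the confounder's two potential values \citep{Robins2011,Tchetgen2014}. \citet{Hong2023} and \citet{Bae2024} based sensitivity analyses for independent data on this fact.

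\citet{ODYL}, hereafter ODYL, treated the two complications together. Their main result, Theorem~1, gives two identification formulas whose only unobservable ingredient is that joint law. Later work has considered interventional effects in the same design \citep{Ham2026} and sensitivity to other cross-world assumptions \citep{Ohnishi2026}.

The shortest earlier argument known to us is that of \citet{Hong2023}, as presented by \citet[Theorems 3.1 and 3.2]{Bae2024}. It treats the first formula for clusters of size one. It derives the conditional law of the counterfactual mediator as a separate theorem, and then rewrites the target by inserting and exchanging conditioning events. ODYL (Supplementary Material A.1) follow this route for clusters and traverse it again for the second formula, in 23 displayed equalities altogether.

\subsection{Motivating application}

The Nicaraguan cash transfer trial analyzed by ODYL shows why two formulas are needed. The outcome is child growth, the mediator is household dietary diversity, and attendance at health check-ups is a post-treatment confounder. The natural indirect effect involves a treated region in which all households keep their control diets. The spillover effect involves a treated region in which one household has its treated diet and all others keep their control diets. The latter mediator vector is assembled from two different worlds.

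\subsection{Contributions}

First, we give a single short proof of both formulas. Instead of transforming one side into the other, we recognize both as the mean of the same random variable. One identity yields both the observed regression and the counterfactual target, and the integrating measure is read off a three-term Markov chain. Randomization is used once, no conditioning events are exchanged between worlds, and the spillover formula takes one further sentence. The tools are the elementary ones behind the mediation formula, and the simplification lies in how they are arranged.

Second, we settle how the ignorability assumption has to be read. ODYL print it for one potential mediator vector at a time, but their proof of the second formula applies it to a vector that mixes the two. We prove the first formula under the weaker reading. We prove the second under the joint reading, of which we use only the consequence that their proof uses. Proposition~\ref{prop:parity} shows that the second formula is false under the weaker reading.

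Third, we give a short proof of their remaining two theorems, which bound the error of a truncated prior. All proofs are in Appendix~\ref{app:proofs}, and none relies on a result of ODYL.

\section{Assumptions, Estimands, and Identification}

\subsection{Notation and causal estimands}

Consider a generic cluster with size $N$, baseline covariates $\bC$ and assignment $A\in\{0,1\}$. We observe confounders $\bD\in\mathbb{R}^N$, mediators $\bM\in\mathbb{R}^N$ and outcomes $Y_1,\ldots,Y_N$. The potential confounders and mediators under treatment $a$ are $\bD(a)$ and $\bM(a)$. The outcome of individual $j$ under treatment $a$, confounders $\bD(a)$ and mediators $\mm$ is $Y_j(a,\mm)$. The subscript $-j$ deletes coordinate $j$.

The size, covariates and potential variables are functions of a random element $\omega$ of a standard Borel space, and $Y_j(a,\mm)$ is measurable in $(\omega,\mm)$. Conditional laws and means are computed from regular conditional distributions of $\omega$. The cluster averages of outcomes appearing below are assumed to have finite mean when each outcome is replaced by its absolute value. We number the assumptions as ODYL do.

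\begin{assumption}[Cluster-level SUTVA]\label{a:sutva}
Potential variables depend only on interventions in their own cluster, and $(\bD,\bM,Y_j)=(\bD(A),\bM(A),Y_j(A,\bM(A)))$.
\end{assumption}

\begin{assumption}[Cluster randomization]\label{a:rand}
$A$ is independent of $\omega$, and $0<\pr(A=1)<1$.
\end{assumption}

\begin{assumption}[Super-population and positivity]\label{a:pos}
Clusters are drawn from a common law with $1\le N<\infty$. Given $(A,\bC,N)$, the vector $(\bD,\bM)$ has a density that is positive at all admissible values.
\end{assumption}

The admissible values form the product of the ranges of the coordinates, which are the same in both arms. Densities refer to a product measure, such as Lebesgue or counting measure in each coordinate. Remark~\ref{rem:scope} covers other supports. The estimands are contrasts of
\[
\psi(a,a')=\E\Bigl[\frac1N\sum_{j=1}^N Y_j(a,\bM(a'))\Bigr],
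\qquad
\tau=\E\Bigl[\frac1N\sum_{j=1}^N Y_j(1,M_j(1),\bM_{-j}(0))\Bigr].
\]
The natural direct effect is $\psi(1,0)-\psi(0,0)$. The natural indirect effect $\psi(1,1)-\psi(1,0)$ is the sum of the individual mediator effect $\mathrm{IME}=\tau-\psi(1,0)$ and the spillover mediator effect $\mathrm{SME}=\psi(1,1)-\tau$.

\subsection{Nonparametric identification}

\begin{assumption}[Sequential ignorability]\label{a:si}
For all $j$ and $a,a'\in\{0,1\}$, conditionally on $A=a$ and $(\bD(a),\bC,N)$,
\[
\text{\rm(a)}\quad \bM(a)\perp\bD(a'),
\qquad\qquad
\text{\rm(b)}\quad Y_j(a,\mm)\perp\bM(a')\ \text{ for all }\mm.
\]
\end{assumption}

\begin{assumption}[Cross-world inter-individual independence]\label{a:cw}
For all $j$, we have $M_j(1)\perp\bM_{-j}(0)\mid\bD(1),\bC,N$.
\end{assumption}

Assumption~\ref{a:si}(b) says that further conditioning on the mediators does not change the law of any $Y_j(a,\mm)$. As is implicit whenever one conditions on the mediators being equal to $\mm$, the exceptional null set of conditioning values is understood not to depend on $\mm$; see Remark~\ref{rem:null}.

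The \emph{separate reading} of (b) imposes it for $\bM(0)$ and for $\bM(1)$. The \emph{joint reading} imposes it for the pair $(\bM(0),\bM(1))$ and hence, by averaging, for every function of the pair. The joint form is the one written by \citet[Assumption (2)]{Bae2024}. It holds, for instance, if the outcome is a function of $(a,\bD(a),\mm,\bC,N)$ and an error that is independent of all baseline variables, potential confounders and potential mediators.

The formulas involve the following quantities, all conditional on $(\bC,N)$:
\begin{align*}
Q_{aj}(\bd,\mm)&=\E[Y_j\mid A=a,\bD=\bd,\bM=\mm],\\
F_a(\cdot)&=\pr(\bD\in\cdot\mid A=a),\\
G_a(\cdot\mid\bd)&=\pr(\bM\in\cdot\mid A=a,\bD=\bd),\\
H_{aa'}(\cdot\mid\bd)&=\pr(\bD(a')\in\cdot\mid A=a,\bD(a)=\bd).
\end{align*}
Write $G_a^{j}$ and $G_a^{-j}$ for the marginals of $G_a$ on $M_j$ and $\bM_{-j}$. All but $H_{aa'}$ are features of the observed-data law.

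\begin{theorem}[ODYL, Theorem 1]\label{thm:id}
Under Assumptions~\ref{a:sutva}--\ref{a:si}, in either reading, for $a,a'\in\{0,1\}$,
\begin{equation}\label{eq:psi}
\psi(a,a')=\E_{\bC,N}\Bigl[\frac1N\sum_{j=1}^N\iiint
Q_{aj}(\bd,\mm)\,G_{a'}(\rd\mm\mid\bd')\,H_{aa'}(\rd\bd'\mid\bd)\,F_a(\rd\bd)\Bigr].
\end{equation}
Under Assumptions~\ref{a:sutva}--\ref{a:cw}, in the joint reading,
\begin{equation}\label{eq:tau}
\begin{split}
\tau=\E_{\bC,N}\Bigl[\frac1N\sum_{j=1}^N\iiiint
&Q_{1j}(\bd,\mm)\,G_1^{j}(\rd m_j\mid\bd)\,G_0^{-j}(\rd\mm_{-j}\mid\bd')\\
&\times H_{10}(\rd\bd'\mid\bd)\,F_1(\rd\bd)\Bigr].
\end{split}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:id}. Given $(\bC,N)$, let $\bS$ be the mediator vector in the $j$th term of the estimand, and let $\mu(\bd,\mm)=\E[Y_j(a,\mm)\mid\bD(a)=\bd]$. In each formula, the $j$th term on either side has value $\E[\mu(\bD(a),\bS)]$.

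The next result shows that \eqref{eq:tau} cannot be proved under the separate reading, and that no other formula could replace it there.

\begin{proposition}\label{prop:parity}
There are two models with $N=2$ and binary mediators that satisfy Assumptions~\ref{a:sutva}--\ref{a:cw} in the separate reading, have the same observed-data law and the same kernels $H_{aa'}$, and have $(\mathrm{IME},\mathrm{SME})$ equal to $(1,-1)$ and $(-1,1)$, respectively. Formula \eqref{eq:tau} fails in both.
\end{proposition}

\begin{remark}\label{rem:scope}
Our proof uses no more than the original one. The joint reading enters only through the equality
\[
\E[Y_j(1,\mm)\mid\bD(1)=\bd,\ (M_j(1),\bM_{-j}(0))=\mm]=\mu(\bd,\mm).
\]
Given the separate reading, this is the fifth step in ODYL's derivation of \eqref{eq:tau}, where $\bM_{-j}(0)$ is replaced by $\bM_{-j}(1)$ in the conditioning event. Positivity is used only to show that the choice of a version of $Q_{aj}$ is immaterial. For arbitrary supports, both formulas hold with the version $\mu$, and so they hold whenever their right sides are unambiguous.
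\end{remark}

\begin{remark}\label{rem:null}
The common null set in Assumption~\ref{a:si}(b) is automatic for discrete mediators, by taking a countable union. It is also automatic if $Y_j(a,\mm)$ is continuous in $\mm$, by taking limits from a countable dense set. Without such a convention, even \eqref{eq:psi} fails. Let $N=1$, let the covariates and confounders be constant, let $M(0)$ and $M(1)$ be independent uniform variables on $(0,1)$, and put $Y(0,m)=0$ and $Y(1,m)=\mathbf{1}\{m=M(0)\}$. Each $Y(a,m)$ vanishes almost surely, so it is independent of everything. The observed outcome also vanishes almost surely, yet $\psi(1,0)=1$. \citet{Gill2001} discuss related difficulties for continuous treatments.
\end{remark}

\section{Truncation of the Bayesian Nonparametric Prior}

ODYL estimate the observed-data law using the nested common atoms enriched Dirichlet process. In this section $m$ is an index and $M$ is a truncation level. Stick-breaking weights with parameter $\alpha$ have the form $s_k\prod_{h<k}(1-s_h)$, with independent $\mathrm{Beta}(1,\alpha)$ proportions $s_h$. Take independent sequences of such weights: $(\pi_k)_k$ with parameter $\alpha^*$, $(w^\theta_{kl})_l$ with parameter $\alpha_\theta$ for each $k$, and $(w^\phi_{klm})_m$ with parameter $\alpha_\phi$ for each $(k,l)$. The atoms $\eta_k^*,\theta_l^*,\phi_m^*$ are independent of the weights.

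There are $I$ clusters. Their sizes are held fixed, as in ODYL's bounds, and sum to $n$. Cluster $i$ draws a label $k_i$ from $(\pi_k)$. Each member then independently draws labels $(l_{ij},m_{ij})$, which select an atom of
\[
\widetilde F_i=\sum_{l,m}w^\theta_{k_il}\,w^\phi_{k_ilm}\,
\delta_{(\theta_l^*,\phi_m^*,\eta_{k_i}^*)}.
\]
Given all the selected atoms, the data are drawn from a fixed probability kernel, which may allow interference. Let $P$ be the marginal law of the data.

Truncation sets the $K$th, $L$th and $M$th proportions at the three respective levels equal to one. Let $P^{(K,L,M)}$ be the resulting law of the data. Let $\widetilde F_i^{(K,L,M)}$ be the resulting random measure, built from the same atoms and remaining proportions with cluster label $\min(k_i,K)$.

\begin{theorem}\label{thm:trunc}
Put $r_*=\alpha^*/(1+\alpha^*)$, $r_\theta=\alpha_\theta/(1+\alpha_\theta)$ and $r_\phi=\alpha_\phi/(1+\alpha_\phi)$. The total variation distance satisfies
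\begin{align}
\E\bigl[TV(\widetilde F_i,\widetilde F_i^{(K,L,M)})\bigr]
&\le r_*^K+r_\theta^L+r_\phi^M,\label{eq:tv1}\\
TV(P,P^{(K,L,M)})&\le I\,r_*^K+n\,(r_\theta^L+r_\phi^M).\label{eq:tv2}
\end{align}
\end{theorem}

Inequality \eqref{eq:tv1} is Theorem~2 of ODYL. Inequality \eqref{eq:tv2} implies their Theorem~3, which has $n$ in place of $I$. Bounding the error by the probability that a label exceeds the truncation level is the method of \citet{Ishwaran2001}. For nested and enriched priors, see \citet{Rodriguez2008}, \citet{Denti2023} and \citet{Burns2023}. In Appendix~\ref{app:trunc} we combine this method with the fact that truncation never lowers a retained weight. This removes the need for ODYL's three lemmas, including their term-by-term evaluation of the distance.

\section{Concluding Remarks}

The two identification formulas express one fact: the mean outcome under an ignorable mediator vector is the observed regression, averaged over the joint law of that vector and the confounder. The proof therefore extends without change in two directions. Replacing outcomes by indicators identifies the counterfactual outcome distributions, again up to $H_{aa'}$. Replacing the single treated coordinate by a set $J$ of coordinates gives the analogue of \eqref{eq:tau}, provided that $\bM_J(1)\perp\bM_{-J}(0)\mid\bD(1),\bC,N$. In view of Proposition~\ref{prop:parity}, analyses of spillover mediation should state ignorability jointly in the two potential mediator vectors, or directly for the mixed vector.

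\appendix

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

\begin{proof}
It suffices to match the $j$th terms conditionally on $(\bC,N)$. By Assumptions~\ref{a:sutva} and~\ref{a:rand}, conditioning on an arm leaves the law of $\omega$ unchanged and turns the observed variables into their potential versions for that arm. We make this replacement and drop $A$ from every conditioning.

For \eqref{eq:psi}, let $\bS=\bM(a')$. For \eqref{eq:tau}, let $(a,a')=(1,0)$ and $\bS=(M_j(1),\bM_{-j}(0))$. Put $\mu(\bd,\mm)=\E[Y_j(a,\mm)\mid\bD(a)=\bd]$, with value zero where no finite mean exists. For $\bT\in\{\bS,\bM(a)\}$ and almost every value $(\bd,\mm)$ of $(\bD(a),\bT)$, Assumption~\ref{a:si}(b) gives
\begin{equation}\label{eq:key}
\E[Y_j(a,\bT)\mid\bD(a)=\bd,\bT=\mm]
=\E[Y_j(a,\mm)\mid\bD(a)=\bd,\bT=\mm]
=\mu(\bd,\mm).
\end{equation}
With $\bT=\bM(a)$, this says that $\mu$ is a version of $Q_{aj}$. With $\bT=\bS$, it says that $\mu(\bD(a),\bS)$ is integrable with mean $\E[Y_j(a,\bS)]$. By Fubini's theorem, we need only check that each formula integrates against the law of $(\bD(a),\bS)$.

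By Assumption~\ref{a:si}(a) for arm $a'$, the sequence $\bD(a),\bD(a'),\bM(a')$ is a Markov chain. Its law is therefore
\[
F_a(\rd\bd)\,H_{aa'}(\rd\bd'\mid\bd)\,G_{a'}(\rd\mm\mid\bd'),
\]
which proves \eqref{eq:psi}. For \eqref{eq:tau}, integrate out $\bd'$ and $m_j$ to obtain the law of $(\bD(1),\bM_{-j}(0))$, and multiply by $G_1^j(\rd m_j\mid\bd)$, which by Assumption~\ref{a:cw} is the law of $M_j(1)$ given that pair.

Any other version of $Q_{aj}$ gives the same integrals. Indeed, it equals $\mu$ almost everywhere by Assumption~\ref{a:pos}, and the law of $(\bD(a),\bS)$ just found has a density, being built from observed densities by mixing and multiplication.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:parity}}

\begin{proof}
We adapt Bernstein's classical parity example of pairwise independence. Let the covariates and confounders be constant. Let the four mediators $M_j(a)$ be independent uniform signs, and let $A$ be an independent fair coin. For a fixed $\sigma\in\{1,-1\}$ and $j=1,2$, set
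\[
U_j=M_j(1)\,M_{3-j}(0),\qquad Y_j(0,\mm)=0,\qquad Y_j(1,\mm)=\sigma\,U_j\,m_1m_2,
\]
and define the observed variables by Assumption~\ref{a:sutva}. Assumptions~\ref{a:rand}, \ref{a:pos}, \ref{a:si}(a) and~\ref{a:cw} are immediate. The pair $(U_1,U_2)$ is uniform on $\{\pm1\}^2$ given $\bM(1)$, and also given $\bM(0)$. Hence Assumption~\ref{a:si}(b) holds in the separate reading.

In the control arm the outcomes vanish. In the treated arm $(Y_1,Y_2)$ is uniform on $\{\pm1\}^2$ given $\bM$, for either value of $\sigma$. The observed-data law thus does not depend on $\sigma$, and every $Q_{aj}$ is zero. So the right side of \eqref{eq:tau} is zero, and $\psi(a,a')=0$ by \eqref{eq:psi}. However, $Y_j(1,M_j(1),\bM_{-j}(0))=\sigma U_j^2=\sigma$. Therefore $\tau=\sigma$ and $(\mathrm{IME},\mathrm{SME})=(\sigma,-\sigma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trunc}}\label{app:trunc}

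\begin{proof}
In the untruncated model, $\pr(k_i>K)=\E\prod_{h\le K}(1-s_h)=r_*^K$. Conditioning on the higher-level labels gives likewise $\pr(l_{ij}>L)=r_\theta^L$ and $\pr(m_{ij}>M)=r_\phi^M$. Call a label \emph{retained} if it does not exceed its truncation level. Truncation does not lower the weight of any retained label. Also, two probability measures that both lie above a measure of mass $p$ are at total variation distance at most $1-p$.

Both $\widetilde F_i$ and $\widetilde F_i^{(K,L,M)}$ lie above
\[
\mathbf{1}\{k_i\le K\}\sum_{l\le L,\ m\le M}w^\theta_{k_il}\,w^\phi_{k_ilm}\,
\delta_{(\theta_l^*,\phi_m^*,\eta_{k_i}^*)}.
\]
The expected mass of this measure is $\pr(k_i\le K,\ l_{i1}\le L,\ m_{i1}\le M)$, so the union bound gives \eqref{eq:tv1}.

Let $R$ be the event that all labels in the trial are retained. Given the original proportions and the atoms, each label configuration in $R$ is at least as probable after truncation and generates data by the same kernel. Hence both $P$ and $P^{(K,L,M)}$ lie above the measure $\pr(\text{data}\in\cdot\,,\,R)$. Their distance is at most $\pr(R^c)$, and the union bound over $I$ cluster labels and $n$ pairs of individual labels gives \eqref{eq:tv2}.
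\end{proof}

\end{document}
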